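\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Sel}{\mathbf{Sel}}
\DeclareMathOperator{\Core}{Core}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\inte}{int}

\title[Selections with a Prescribed Law]{Selections with a Prescribed Law:
Exact Criteria for Random Intervals and for Inequality Systems with Random Bounds}
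\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Artstein's inequalities describe the laws of the selections of a random closed set, provided that the probability space may be enlarged. We study what happens on a fixed non-atomic space. For a random compact interval we characterize the attainable laws completely. For a set $\{x\in\R^d:g(x)\le b\}$ given by finitely many fixed continuous functions and random bounds $b$, such as a random box, we find an exchange condition that is necessary and sufficient for Artstein's inequalities to be exact conditionally on every non-null event. The condition holds when $g$ is locally Lipschitz and $b$ is a real-analytic function of $k>d$ variables with a joint density. This threshold is sharp, and the conclusion can fail for polytopes whose facet normals are random.
\end{abstract}
\maketitle
\tableofcontents

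\section{Introduction}

Fix a complete non-atomic probability space $(\Omega,\mathcal A,\PP)$ and an almost surely nonempty random closed set $Y$ in $\R^d$, with measurable selections $\Sel(Y)$. A restriction on the mean, the quantiles or the shape of the distribution of a selection is a restriction on its law. Which such restrictions are feasible, and which bounds they imply, is therefore determined by the sets
\[
\Sel(Y\mid\mu):=\{y\in\Sel(Y):\law(y)=\mu\},\qquad
\D(Y):=\{\mu:\Sel(Y\mid\mu)\ne\emptyset\}.
\]
Every $\mu\in\D(Y)$ satisfies Artstein's inequalities
\begin{equation}\label{eq:artstein}
\mu(A)\ge\PP(Y\subseteq A)\qquad\text{for all closed }A\subseteq\R^d .
\end{equation}
We write $\Core(Y)$ for the set of probability measures satisfying \eqref{eq:artstein}. Artstein \cite{Artstein} proved that each of them is the law of a selection once an independent randomization is added to the space.

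Without randomization this can fail, even for convex sets. A well-known example is $Y(\omega)=[-\omega,\omega]$ on $(0,1)$ with Lebesgue measure. The uniform law on $[-1,1]$ belongs to the core. A selection with this law would equal $\pm\omega$ with a fair sign independent of $\omega$, which is impossible. The aim of this paper is to identify the obstruction exactly, first on the line and then for finite systems of inequalities in $\R^d$.

\subsection{Related Literature}

Our starting point is the work of Beresteanu and Moosavi Ramezanzadeh \cite{BM}. They ask when restricted selection sets on a fixed non-atomic space are nonempty, and which values their elements attain. They treat one scalar restriction on a random interval, and approach $\R^d$ through random cubes, which they decompose coordinatewise. Two of their arguments pass to a product extension and then return to the original space. Lyapunov's theorem permits this when finitely many integrals are at stake. For restrictions on the whole joint law, neither that step nor the coordinatewise decomposition is available. In partial identification, where \eqref{eq:artstein} is a basic tool \cite{BMM}, the difficulty can be avoided by enriching the space; see \cite{FP} for a recent instance.

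The gap between $\D(Y)$ and its closure goes back to Hart and Kohlberg \cite{HK}; see also \cite{Artstein,CMM}. It disappears when the target space is countable \cite{DWW,KhanSun}. Saturation \cite{KeislerSun} and nowhere equivalence \cite{HSS} characterize the \emph{spaces} on which it disappears for all random sets at once. These conditions require randomness beyond that of $Y$, and do not decide the question for a given set on a space such as $[0,1]^k$. The closest earlier work is that of Miranda, Couso and Gil \cite{MCG}. They show that $\D(Y)=\Core(Y)$ can fail for random intervals and give sufficient conditions on the Lebesgue unit interval, such as strict comonotonicity of the endpoints.

The problem is also a Monge problem with a support constraint. For translates of a convex set by an absolutely continuous vector, and for related transport costs, see \cite{AKP,JS,BD,BB}. Our use of extreme points follows Lindenstrauss \cite{Lin65,Lin66}, and the use of Nikodym sets as counterexamples in transport goes back to \cite{AKP}.

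\subsection{Our Contribution}

For a random compact interval we determine $\D(Y)$ with no assumption on the endpoints or on $\mu$ (Theorem~\ref{thm:interval}). The equality cases of \eqref{eq:artstein} single out an event on which a selection must choose between the two endpoints with an explicit conditional probability. The law $\mu$ is attained exactly when the space can make this one binary choice. When $Y$ generates $\mathcal A$, it follows that $\D(Y)=\Core(Y)$ if and only if the law of the endpoints charges no strictly decreasing curve above the diagonal (Corollary~\ref{cor:curves}).

In $\R^d$ we consider $Y=\{x:g(x)\le b\}$, with $g:\R^d\to\R^N$ fixed and continuous and $b$ random. We prove that $\D(Y)=\Core(Y)$ holds conditionally on every non-null event if and only if an exchange condition holds (Theorem~\ref{thm:exchange}). The condition concerns two sets of active constraints at a time and does not involve $\mu$. The proof first moves mass off the constraints by a variational principle in total variation, and only then takes an extreme point.

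Finally, if $g$ is locally Lipschitz and $b$ is an analytic function of $k>d$ variables with a joint density, then $\D(Y)=\Core(Y)$ (Theorem~\ref{thm:dimension}). No nondegeneracy is assumed, and $Y$ may generate all of $\mathcal A$. The conclusion can fail for boxes when $k=d$, and for a random segment with $k=4$ and $d=3$ (Examples~\ref{ex:box} and~\ref{ex:nikodym}).

\subsection{Notation and preliminaries}

\noindent\textbf{Randomized selections.}
A \emph{randomized selection} with law $\mu$ is a Markov kernel $\pi$ from $\Omega$ to $\R^d$ such that $\pi(\omega,Y(\omega))=1$ a.s.\ and $\E[\pi(\cdot,A)]=\mu(A)$ for all Borel $A$. We also view it as a pair $(\omega,y)$ with distribution $\PP(d\omega)\pi(\omega,dy)$, and keep the symbol $\PP$ for this distribution. Its \emph{law on an event} $C$ is the finite measure $\PP(C\cap\{y\in\cdot\})$. Artstein's theorem states that such a kernel exists if and only if $\mu\in\Core(Y)$ \cite[Section 1.4]{Molchanov}. For a non-null event $B$, the sets $\D_B(Y)$ and $\Core_B(Y)$ refer to $\PP(\cdot\mid B)$.

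\medskip\noindent\textbf{Conventions.}
Vectors are ordered coordinatewise, $f_\pm:=\max\{\pm f,0\}$, and $\|\nu\|:=|\nu|(\R^d)$ for a signed measure $\nu$. Statements that a random element generates $\mathcal A$ are meant up to null sets. Since $\mathcal A$ is complete, the measurable projection and selection theorems apply.

\medskip\noindent\textbf{Classical tools.}
Besides the theorems of Lyapunov and Krein--Milman, we use the following.
\begin{enumerate}[label=(T\arabic*)]
\item (Strassen; see \cite{KKO}.) If finite measures $\rho,\rho'$ on $\R^m$ satisfy $\int\varphi\,d\rho\ge\int\varphi\,d\rho'$ for all bounded nondecreasing Borel $\varphi$, they have a coupling concentrated on $\{(u,u'):u\ge u'\}$.
\item (Ekeland \cite{Ekeland}.) If $\Phi$ is continuous and bounded below on a nonempty complete metric space with metric $\Delta$, and $\varepsilon>0$, then some point $s$ satisfies $\Phi(s')\ge\Phi(s)-\varepsilon\Delta(s,s')$ for all $s'$.
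\item (Maharam; apply \cite[331B]{Fremlin} repeatedly.) Let $\xi$ be a random vector and $C$ a non-null event. Suppose that every non-null $B\subseteq C$ has a subevent that is not a.s.\ of the form $B\cap\{\xi\in A\}$ with $A$ Borel. Then under $\PP(\cdot\mid C)$ there is a uniform variable independent of $\xi$.
\end{enumerate}

\section{Main Results}

We record two benchmark facts, solve the problem for intervals, and then turn to $\R^d$.

\subsection{Benchmark facts}

Both facts are standard \cite{DWW,HK,KhanSun}. We include their short proofs.

\begin{lemma}[Closedness implies convexity]\label{lem:closed}
The set $\Core(Y)$ is weakly closed. If $\D(Y)$ is weakly closed, it is convex.
\end{lemma}

\begin{proof}
The first claim follows from the portmanteau theorem. Let $y,y'\in\Sel(Y)$ and $\theta\in[0,1]$, and let $(\varphi_i)$ be a convergence-determining sequence of bounded continuous functions. Lyapunov's theorem gives events $C_n$ with
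\[
\E[\1_{C_n}(\varphi_i(y)-\varphi_i(y'))]=\theta\,\E[\varphi_i(y)-\varphi_i(y')],\qquad i\le n.
\]
The laws of $\1_{C_n}y+\1_{C_n^c}y'$ converge to $\theta\law(y)+(1-\theta)\law(y')$.
\end{proof}

\begin{lemma}[Countable pasting]\label{lem:paste}
Let $y$ be a randomized selection, $C$ an event, and $Q_1,Q_2,\dots$ fixed closed sets. Suppose that a.s.\ on $C$ there is an $n$ with $y\in Q_n\subseteq Y$. Then some selection has the same law on $C$ as $y$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first such $n$. Consider the sequences $(w_n)$ of random variables with
\[
0\le w_n\le\1_{C\cap\{Q_n\subseteq Y\}},\qquad \sum_n w_n\le1,\qquad \E[w_n]=\PP(C\cap\{\tau=n\}).
\]
They form a convex set that is compact in the product of the weak topologies of $L^2(\PP)$. It is nonempty, since it contains the conditional probabilities of $C\cap\{\tau=n\}$ given $\omega$. Every element has $\sum_n w_n=1$ on $C$.

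Take an extreme point. If two weights were at least $\varepsilon>0$ on a non-null event, we could add to one and subtract from the other a small nonzero function of mean zero on that event, with either sign. Hence the $w_n$ are indicators of a partition $(C_n)$ of $C$. By non-atomicity, $C_n$ carries a random vector whose law on $C_n$ is $\PP(C\cap\{\tau=n,\,y\in\cdot\})$. Pasting these vectors gives the selection.
\end{proof}

\subsection{Auxiliary lemmas for random intervals}

In this subsection and the next, $Y=[y_L,y_U]$ has real endpoints $y_L\le y_U$. Fix $\mu\in\Core(Y)$.

\begin{definition}[Tight and critical intervals]\label{def:critical}
A compact interval $I$ is \emph{tight} if $\mu(I)=\PP(Y\subseteq I)$. An interval $[a,c]$ with $a<c$ and $\mu(\{a,c\})=0$ is \emph{critical} if it is both a limit of tight intervals contained in $(a,c)$ and a limit of tight intervals whose interiors contain $[a,c]$. Limits refer to the endpoints. Let $H$ be the set of right endpoints of critical intervals, and put
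\[
G:=\{[a,y_U]\text{ is critical for some }a<y_L\},\qquad
F:=\{Y\text{ is critical}\}\setminus G .
\]
\end{definition}

The two limit conditions define a $G_\delta$ set of pairs $(a,c)$. Thus the critical intervals form a Borel set, $H$ is analytic, and $F,G$ are events determined by $Y$. On $F$ the interval $Y$ is the largest critical interval with right endpoint $y_U$, so there it is a universally measurable function of $y_U$.

\begin{lemma}[Forced choices]\label{lem:forced}
The Radon--Nikodym derivative
\begin{equation}\label{eq:p}
p:=\frac{d\big[\mu(\cdot\cap H)-\PP(G\cap\{y_U\in\cdot\})\big]}{d\,\PP(F\cap\{y_U\in\cdot\})}
\end{equation}
exists and has values in $[0,1]$. Every randomized selection with law $\mu$ satisfies $y=y_U$ a.s.\ on $G$, and
\[
y\in\{y_L,y_U\},\qquad \PP(y=y_U\mid Y)=p(y_U)\qquad\text{a.s.\ on }F.
\]
\end{lemma}

\begin{proof}
For a fixed tight $I$, the events $\{Y\subseteq I\}\subseteq\{y\in I\}$ have equal probability, so they agree a.s. Let $Q$ be an open interval with rational endpoints. The intersection of all tight intervals containing $Q$ is the intersection of countably many of them. Hence, outside one null set, $y\in\inte I$ implies $Y\subseteq I$ for \emph{all} tight $I$. Outside this null set, every critical $[a,c]$ satisfies
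\begin{equation}\label{eq:forced}
y\in[a,c]\ \Rightarrow\ Y\subseteq[a,c],\qquad\quad y\in(a,c)\ \Rightarrow\ Y\subseteq(a,c).
\end{equation}
The second implication shows that $y\in\{y_L,y_U\}$ on $F$ and $y=y_U$ on $G$. The first shows that if $y\in H$, then $y=y_U$ and $\omega\in F\cup G$. Since $y_U\in H$ on $F\cup G$, we obtain
\[
\mu(A\cap H)=\PP(G\cap\{y_U\in A\})+\PP(F\cap\{y=y_U\}\cap\{y_U\in A\})
\]
for all Borel $A$. The remaining claims follow because $y_U$ determines $Y$ on $F$.
\end{proof}

Next we show that any positive amount of interior mass is enough to remove the randomization.

\begin{lemma}[Interior mass]\label{lem:interior}
Let $\pi$ be a randomized selection with law $\mu$. If $\pi(\omega,\inte Y(\omega))>0$ on an event $C$, then some selection has the same law on $C$ as $\pi$.
\end{lemma}

\begin{proof}
After a countable partition of $C$, we may assume that there are $\varepsilon>0$ and a fixed compact interval $Q$ such that $Q\subseteq\inte Y$ and $\pi(\omega,Q)\ge\varepsilon$ on $C$.

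\step{Moving endpoint mass inward.}
Put $r_U:=\1_C\,\pi(\cdot,\{y_U\})$. Let $\lambda\le\mu$ be the image of the measure $r_U\PP$ under $y_U$, and let $m$ be its mass. If $m>0$, choose a nonincreasing function $x$ on $(0,m)$ that maps Lebesgue measure to $\lambda$. The map
\[
t\longmapsto\big(x(t/(1+\varepsilon)),\,x(t)\big),\qquad 0<t<m,
\]
yields a coupling of $h_U\lambda$ and $\lambda$, for some density $0\le h_U\le1+\varepsilon$. Its second coordinate is at most its first, with equality only at atoms of $\lambda$.

In $\pi(\omega,\cdot)$, replace the mass $r_U$ at $y_U$ by the mass $h_U(y_U)r_U$, distributed as the second coordinate given that the first equals $y_U$. On average this mass still has distribution $\lambda$. It lies in $(\max Q,y_U]\subseteq Y$, and it lies at $y_U$ only if $y_U$ is an atom of $\mu$. Do the same at $y_L$, with corresponding $r_L$ and $h_L$.

\step{Restoring total mass one.}
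The total mass at $\omega$ has changed by
\[
e:=(h_U(y_U)-1)r_U+(h_L(y_L)-1)r_L ,
\]
where $e\le\varepsilon$ and $\E[e]=0$. Let $\nu$ be the probability measure proportional to $\PP(C\cap\{y\in\cdot\cap Q\})$. On $C$, replace the restriction of $\pi(\omega,\cdot)$ to $Q$ by $(\pi(\omega,Q)-e(\omega))\,\nu$.

We obtain a randomized selection with the same law on $C$, whose value on $C$ is a.s.\ an interior point of $Y$ or an atom of $\mu$. Apply Lemma~\ref{lem:paste} to the compact intervals with rational endpoints together with the atoms of $\mu$.
\end{proof}

\begin{lemma}[The residual event]\label{lem:residual}
There are a randomized selection $\pi$ with law $\mu$ and an event $S\subseteq F$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item on each event disjoint from $S$, some selection has the same law as $\pi$;
\item the law of $Y$ on $S$ has no atoms, and if $\PP(S)>0$, then $\PP(S\cap\{y_L=\ell(y_U)\})>0$ for some continuous strictly decreasing $\ell:\R\to\R$.
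\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (A maximal randomized selection).}
Among randomized selections with law $\mu$, choose $\pi$ to maximize the probability of $\Omega^\circ:=\{\pi(\cdot,\inte Y)>0\}$. A countable mixture of a maximizing sequence attains the maximum. Mixing once more shows that $\Omega^\circ$ a.s.\ contains the corresponding event of every other randomized selection with law $\mu$.

Let $S$ consist of those $\omega\notin\Omega^\circ$ for which $\pi(\omega,\cdot)$ is not a point mass and $Y(\omega)$ is not an atom of the law of $Y$. On $S$ we have $y_L<y_U$, and $\pi$ charges both endpoints. An event disjoint from $S$ splits into a part in $\Omega^\circ$, a part where $Y$ takes countably many values, and a part where $\pi$ is a point mass. Lemmas~\ref{lem:interior} and~\ref{lem:paste} give (a).

\step{Step 2 (Swapping).}
Let $(\omega,y)$ and $(\omega',y')$ be independent copies of the randomized selection, with intervals $Y$ and $Y'$. Put $\tilde y:=y'$ if $y'\in Y$ and $y\in Y'$, and $\tilde y:=y$ otherwise. The swapping event is symmetric in the two copies, so $(\omega,\tilde y)$ is a randomized selection with law $\mu$. By maximality, $\tilde y\notin\inte Y$ a.s.\ on $S$.

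Both endpoints are charged on $S$. So for almost every $\omega\in S$, the event that $y'\in\inte Y(\omega)$ and $Y'$ contains an endpoint of $Y(\omega)$ is null. Since $Y'$ is an interval, for almost every $\omega\in S$,
\begin{equation}\label{eq:swap}
y'\in\inte Y(\omega)\iff Y'\subseteq\inte Y(\omega)\qquad\text{for almost every }(\omega',y').
\end{equation}

\step{Step 3 (Strict nesting).}
The events $S_r:=S\cap\{y_L<r<y_U\}$, $r\in\mathbb Q$, cover $S$. Fix a non-null one, and let $\Lambda$ be the law of $(y_L,y_U)$ on it. For almost every $(\omega,\omega')\in S_r^2$ the two intervals differ, so one has an endpoint in the interior of the other. That endpoint is charged by $\pi$. By \eqref{eq:swap}, one interval lies in the interior of the other.

It follows that $y_L$, $y_U$ and $y_U-y_L$ have atomless laws on $S_r$. In particular, for almost every $\omega\in S_r$ the endpoints of $Y(\omega)$ are not atoms of $\mu$. Then \eqref{eq:swap} and \eqref{eq:artstein} show that $Y(\omega)$ is tight.

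In each open rational rectangle, the length $y_U-y_L$ lies strictly between its essential infimum and supremum over that rectangle at $\Lambda$-almost every point. So every neighbourhood of a typical interval contains longer intervals with positive probability, and also shorter ones. Almost all of these are tight and strictly nested with the given interval. Hence $Y$ is critical a.s.\ on $S$. By Lemma~\ref{lem:forced}, $S\cap G$ is null. After discarding a null set, $S\subseteq F$.

\step{Step 4 (The curve).}
By Step 3, no point of the support of $\Lambda$ exceeds another in both coordinates. Only countably many horizontal or vertical lines meet such a set twice, and these lines are $\Lambda$-null. Remove them and take a compact subset of positive measure of what remains. It is the graph of a continuous strictly decreasing function on a compact set. Extending this function affinely over the gaps and the two tails gives $\ell$.
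\end{proof}

\subsection{Attainable laws of a random interval}

\begin{theorem}[Selections with a prescribed law]\label{thm:interval}
Let $Y=[y_L,y_U]$ and $\mu\in\Core(Y)$, and define $F$ and $p$ by Definition~\ref{def:critical} and \eqref{eq:p}. Then $\Sel(Y\mid\mu)\neq\emptyset$ if and only if there is an event $B\subseteq F$ with
\begin{equation}\label{eq:coin}
\PP(B\mid Y)=p(y_U)\qquad\text{a.s.\ on }F .
\end{equation}
If $Y$ generates $\mathcal A$, this holds if and only if $p(y_U)\in\{0,1\}$ a.s.\ on $F$.
\end{theorem}

\begin{proof}
If $y\in\Sel(Y\mid\mu)$, then $B:=F\cap\{y=y_U\}$ satisfies \eqref{eq:coin} by Lemma~\ref{lem:forced}.

Conversely, given $B$, take $\pi$ from Lemma~\ref{lem:residual}. Set $y:=y_U$ on $B$ and $y:=y_L$ on $F\setminus B$. By Lemma~\ref{lem:forced}, $y$ and $\pi$ have the same law on $F$. On $\Omega\setminus F$ use the selection given by Lemma~\ref{lem:residual}(a). The resulting selection has law $\mu$.

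If $Y$ generates $\mathcal A$, then $\PP(B\mid Y)=\1_B$, which gives the last statement.
\end{proof}

\begin{corollary}[When every law in the core is attained]\label{cor:curves}
Suppose that $Y=[y_L,y_U]$ generates $\mathcal A$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\PP\big(y_L=\ell(y_U)<y_U\big)=0$ for every continuous strictly decreasing $\ell:\R\to\R$;
\item $\D(Y)=\Core(Y)$;
\item $\D(Y)$ is weakly closed;
\item $\D(Y)$ is convex.
\end{enumerate}
The implication \textup{(i)}$\Rightarrow$\textup{(ii)} does not require $Y$ to generate $\mathcal A$.
\end{corollary}

\begin{proof}
Under (i), the event $S$ of Lemma~\ref{lem:residual} is null for every $\mu\in\Core(Y)$, which gives (ii). Lemma~\ref{lem:closed} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

Suppose that $T:=\{y_L=\ell(y_U)<y_U\}$ is non-null, and let $r$ be the fixed point of $\ell$. The function $\varphi(x):=-\min\{x,\ell(x)\}$ strictly decreases up to $r$ and strictly increases afterwards. Its maximizers over $Y$ are endpoints, and there are two of them exactly on $T$. Let $y^-$ and $y^+$ be the smallest and the largest maximizer.

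Assume that a selection $y$ has law $\frac12\law(y^-)+\frac12\law(y^+)$. Then $\varphi(y)\le\varphi(y^+)$ and both sides have the same law, so $y$ is a.s.\ a maximizer. Thus $y=y^-=y^+$ off $T$. Comparing laws on $(r,\infty)$ shows that $B:=T\cap\{y=y_U\}$ satisfies
\[
\PP(B\cap\{y_U\in\cdot\})=\tfrac12\,\PP(T\cap\{y_U\in\cdot\}).
\]
Since $y_U$ determines $Y$ on $T$, we get $\1_B=\PP(B\mid Y)=\frac12$ on $T$, which is absurd. So (iv) fails.
\end{proof}

\begin{example}[Effect on attainable means]
Let $Y(\omega)=[-\omega,\omega]$ on $(0,1)$. Require that $\E[y^2]=1/3$ and that the law of $y$ be unimodal. The first restriction forces $y=\pm\omega$, so the law has a density $f$ with $f(t)+f(-t)=1$ on $(0,1)$. The unimodal densities $\theta\1_{(0,1)}+(1-\theta)\1_{(-1,0)}$ all belong to the core, and their means fill $[-\frac12,\frac12]$. For a selection, $f$ takes only the values $0$ and $1$. Unimodality then makes it the indicator of an interval, which must be $(0,1)$ or $(-1,0)$. The only attainable means are $-\frac12$ and $\frac12$.
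\end{example}

\subsection{Extension to inequality systems in $\R^d$}

Let $g:\R^d\to\R^N$ be continuous, let $b$ be a random vector in $\R^N$, and assume that
\begin{equation}\label{eq:system}
Y:=\{x\in\R^d:g(x)\le b\}
\end{equation}
is a.s.\ nonempty. This covers random boxes (the random cubes of \cite{BM}) and polyhedra with fixed facet normals. Convexity and boundedness are not required.

For $J\subseteq\{1,\dots,N\}$, let $g_J$ and $b_J$ be the subvectors indexed by $J$. Functions of $b_\emptyset$ are constants. Define the stratum with active set $J$ by
\[
Y_J:=\{x:g_J(x)=b_J,\ g_j(x)<b_j\text{ for all }j\notin J\},
\]
and define the events
\[
\Omega_{J,K}:=\{\text{there are }x\in Y_J\text{ and }x'\in Y_K\text{ with }x\ne x'\}.
\]

\begin{definition}[Exchange condition]
A \emph{$(J,K)$-exchange} on an event $B$ is a bounded random variable $f$, vanishing off $B$ and not a.s.\ zero, such that
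\begin{equation}\label{eq:exchange}
\E[f\varphi(b_J)]\ \ge\ 0\ \ge\ \E[f\psi(b_K)]
\end{equation}
for all bounded nondecreasing Borel functions $\varphi,\psi$. The \emph{exchange condition} holds if, for all $J$ and $K$ (possibly equal), every non-null event $B\subseteq\Omega_{J,K}$ carries a $(J,K)$-exchange.
\end{definition}

Constant test functions give $\E[f]=0$. Thus $f_+\PP$ and $f_-\PP$ are disjoint subpopulations of equal mass. In the stochastic order, the first has weakly looser bounds in the constraints $J$, and the second in the constraints $K$.

\begin{theorem}[Exchange criterion]\label{thm:exchange}
For the random set \eqref{eq:system}, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the exchange condition holds;
\item $\D_B(Y)=\Core_B(Y)$ for every non-null event $B$;
\item $\D_B(Y)$ is weakly closed for every non-null event $B$;
\item $\D_B(Y)$ is convex for every non-null event $B$.
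\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:closed} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

\medskip\noindent\textbf{(iv) implies (i).}
Let $B\subseteq\Omega_{J,K}$ be non-null. Choose measurable $a\in Y_J$ and $a'\in Y_K$ on $B$ with $a\ne a'$. After shrinking $B$, there is a fixed ball $O$ with $a\in O$ and $a'\notin O$ on $B$. By (iv), some selection $y$ has on $B$ the average of the laws of $a$ and $a'$. Put $B_1:=B\cap\{y\in O\}$. For bounded nondecreasing $\varphi$,
\[
\E[\1_{B_1}\varphi(b_J)]\ge\E[\1_{B_1}\varphi(g_J(y))]
=\tfrac12\E[\1_B\varphi(g_J(a))]=\tfrac12\E[\1_B\varphi(b_J)].
\]
The same computation applies to $B\setminus B_1$, $K$ and $a'$. Hence $\1_{B_1}-\frac12\1_B$ is a $(J,K)$-exchange.

\medskip\noindent\textbf{(i) implies (ii).}
The exchange condition survives conditioning, so we may take $B=\Omega$. Fix $\mu\in\Core(Y)$.

\step{Step 1 (Cells).}
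Enumerate as $(J_n,q_n)$ all pairs consisting of an index set $J_n$ and rational numbers $q_{n,j}$, $j\notin J_n$. Write $b^n:=b_{J_n}$ and $g^n:=g_{J_n}$, and set
\begin{gather*}
\Omega_n:=\{b_j>q_{n,j}\text{ for all }j\notin J_n\},\qquad
E_n:=\{x:g_j(x)<q_{n,j}\text{ for all }j\notin J_n\},\\
\Gamma_n:=\{(\omega,x)\in\Omega_n\times E_n:g^n(x)=b^n(\omega)\}.
\end{gather*}
The cells $\Gamma_n$ cover the graph of $Y$, and $x\in Y_{J_n}(\omega)$ on $\Gamma_n$.

A \emph{labelled plan} is a sequence of measures $\gamma_n$, concentrated on $\Gamma_n$, whose sum has marginals $\PP$ and $\mu$. Its \emph{profile} is the sequence $s=(\mu_n)$ of their second marginals. Labelled plans exist: take a randomized selection with law $\mu$ and assign each pair $(\omega,x)$ to the first cell that contains it.

\step{Step 2 (Weights).}
Let $s=(\mu_n)$ be any sequence of measures with sum $\mu$ and with $\mu_n$ concentrated on $E_n$. Let $W(s)$ be the set of sequences $(w_n)$ with $0\le w_n\le\1_{\Omega_n}$, $\sum_n w_n\le1$ and
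\begin{equation}\label{eq:weights}
\E[w_n\varphi(b^n)]=\int\varphi(g^n)\,d\mu_n\qquad\text{for all $n$ and all bounded Borel }\varphi .
\end{equation}
Taking $\varphi=1$ shows that $\sum_n w_n=1$ a.s. The set $W(s)$ is convex, and compact in the product of the weak topologies of $L^2(\PP)$.

The sequence $s$ is a profile if and only if $W(s)\ne\emptyset$. Indeed, the densities of the first marginals of a labelled plan belong to $W(s)$. Conversely, $w\in W(s)$ gives the labelled plan
\begin{equation}\label{eq:plan}
\gamma_n(d\omega,dx):=w_n(\omega)\PP(d\omega)\,\pi_n(\omega,dx),\qquad
\pi_n(\omega,\cdot):=\mu_n\big(\cdot\mid g^n=b^n(\omega)\big).
\end{equation}

\step{Step 3 (Choice of the profile).}
The profiles form a complete metric space under $\Delta(s,s'):=\sum_n\|\mu_n-\mu_n'\|$. To see this, let profiles $s^{(i)}$ converge to a sequence $s$, and pick $w^{(i)}\in W(s^{(i)})$. Any weak cluster point of the $w^{(i)}$ belongs to $W(s)$.

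The expected number of active constraints,
\[
\Phi(s):=\sum_n|J_n|\,\mu_n(\R^d),
\]
is nonnegative and Lipschitz. By (T2) we may fix a profile $s$ with
\begin{equation}\label{eq:ekeland}
\Phi(s')\ge\Phi(s)-\tfrac13\Delta(s,s')\qquad\text{for every profile }s'.
\end{equation}
Let $w$ be an extreme point of $W(s)$, and define $\gamma_n$ and $\pi_n$ by \eqref{eq:plan}.

\step{Step 4 (No splitting between cells).}
We claim that
\begin{equation}\label{eq:nosplit}
\PP\big(\{w_n>0,\ w_m>0\}\cap\Omega_{J_n,J_m}\big)=0\qquad\text{for }n\ne m.
\end{equation}
Otherwise $w_n,w_m\ge\varepsilon>0$ on a non-null event $B\subseteq\Omega_{J_n,J_m}\cap\Omega_n\cap\Omega_m$. Take a $(J_n,J_m)$-exchange $f$ on $B$, scaled so that $|f|\le\varepsilon$. Remove from $\gamma_n$ and $\gamma_m$, respectively, the parts
\[
f_-(\omega)\PP(d\omega)\pi_n(\omega,dx)\qquad\text{and}\qquad f_+(\omega)\PP(d\omega)\pi_m(\omega,dx),
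\]
and call their second marginals $\nu$ and $\nu'$.

The image of $\nu$ under $g^n$ is the image of $f_-\PP$ under $b^n$. By \eqref{eq:exchange}, it is stochastically dominated by the image of $f_+\PP$ under $b^n$. Composing the coupling from (T1) with the conditional laws of $\nu$ given $g^n$, we obtain a measure $\eta$ with marginals $f_+\PP$ and $\nu$, concentrated on
\[
\{(\omega,x)\in\Omega_n\times E_n:g^n(x)\le b^n(\omega)\}.
\]
Each such pair has $x\in Y(\omega)$. It either lies in $\Gamma_n$ or has an active set strictly contained in $J_n$. In the same way, the second inequality in \eqref{eq:exchange} gives a measure $\eta'$ with marginals $f_-\PP$ and $\nu'$, which has these properties with $m$ in place of $n$.

Insert $\eta+\eta'$ in place of the removed parts. Both marginals of the total plan are unchanged. Give the label $n$ to $\eta|_{\Gamma_n}$ and the label $m$ to $\eta'|_{\Gamma_m}$. Let $\delta$ be the mass of the rest of $\eta+\eta'$, and assign each of its pairs to the first cell that contains it. The new profile $s'$ differs from $s$ only by the relabelling of this mass, which loses at least one active constraint. Hence
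\[
\Delta(s,s')\le2\delta,\qquad \Phi(s')\le\Phi(s)-\delta ,
\]
and \eqref{eq:ekeland} forces $\delta=0$.

Thus $\eta$ is concentrated on $\Gamma_n$ and $\eta'$ on $\Gamma_m$. This means that $\E[f\varphi(b^n)]=\E[f\psi(b^m)]=0$ for \emph{all} bounded Borel $\varphi,\psi$. Replacing $(w_n,w_m)$ by $(w_n\pm f,\,w_m\mp f)$ now gives two distinct elements of $W(s)$ with midpoint $w$. This contradicts extremality and proves \eqref{eq:nosplit}.

\step{Step 5 (Removing the randomization within a cell).}
The kernel $\pi:=\sum_n w_n\pi_n$ is a randomized selection with law $\mu$. Almost surely on $\{w_n>0\}$, the probability measure $\pi_n$ is concentrated on $Y_{J_n}$. If several weights are positive, \eqref{eq:nosplit} shows that the corresponding strata all consist of one and the same point. So $\pi$ is a.s.\ a point mass outside the disjoint events
\[
C_n:=\{w_n=1\}\cap\Omega_{J_n,J_n},
\]
and there we let $y$ be that point.

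Suppose that $C_n$ is non-null, and let $B\subseteq C_n$ be non-null. A $(J_n,J_n)$-exchange $f$ on $B$ is orthogonal to all bounded nondecreasing functions of $b^n$, so $\E[f\mid b^n]=0$. If $\{f>0\}$ were a.s.\ of the form $B\cap\{b^n\in A\}$, then $\E[f_+]=\E[f\1_A(b^n)]=0$, and $f$ would vanish. Hence (T3) gives a uniform variable $V_n$ on $C_n$ that is independent of $b^n$.

Choose a Borel map $\theta_n$ such that $\theta_n(u,\cdot)$ sends Lebesgue measure on $[0,1]$ to $\mu_n(\cdot\mid g^n=u)$, and put $y:=\theta_n(b^n,V_n)$ on $C_n$. Then $(\omega,y)\in\Gamma_n$ a.s.\ on $C_n$, and $y$ has the same law on $C_n$ as $\pi$. Altogether $y\in\Sel(Y\mid\mu)$.
\end{proof}

Random coefficients can be handled by including them in the selected point.

\begin{corollary}[Polytopes with diffuse bounds]\label{cor:polytope}
Let $Y=\{x:Mx\le b\}$ be a.s.\ nonempty and bounded, where the $N\times d$ matrix $M$ and the vector $b$ are random. Suppose that each $b_j$ has an a.s.\ atomless conditional law given $Z_j:=(M,(b_i)_{i\ne j})$. Then $\D(Y)=\Core(Y)$.
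\end{corollary}

\begin{proof}
It suffices to treat the set $\{M\}\times Y$, since every randomized selection of $Y$ lifts to it. This set has the form \eqref{eq:system} in the variable $(m,x)$, with constraints $m\le M$, $-m\le -M$ and $mx\le b$. The first two groups are always active. Let $J$ and $K$ be the active sets, within the third group, of two distinct points. They cannot both equal $\{1,\dots,N\}$, because boundedness makes $M$ injective. Interchanging $J$ and $K$ only changes the sign of an exchange, so we may assume that some $j\notin K$.

Under $\PP(\cdot\mid B)$, the conditional law of $b_j$ given $Z_j$ is still atomless. Let $f$ vanish off $B$, and on $B$ let it be $1$ when $b_j$ exceeds its conditional median and $-1$ otherwise. Conditioning on $Z_j$ gives $\E[f\varphi]\ge0$ for every bounded function $\varphi$ of $(M,b)$ that is nondecreasing in $b_j$, with equality if $\varphi$ does not involve $b_j$. So $f$ is an exchange, and Theorem~\ref{thm:exchange} applies.
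\end{proof}

\begin{example}[Translates of a cube]
Let $Y=X+[0,1]^d$, where $X$ generates $\mathcal A$. The exchange condition holds if and only if each $X_i$ has an atomless conditional law given the other coordinates.

Indeed, two distinct points of $Y$ differ in some coordinate $i$, so they share no active constraint in that coordinate. Splitting $X_i$ at its conditional median, with the appropriate sign, gives an exchange. Conversely, let $J$ be the active set of an edge parallel to the $i$th axis. An event on which $X_i$ is a function of the other coordinates carries no $(J,J)$-exchange.

At a vertex, $b_J$ generates $\mathcal A$. So the inequalities in \eqref{eq:exchange} cannot be replaced by equalities.
\end{example}

\subsection{A dimension threshold}

We now construct exchanges by counting dimensions. For coordinate projections, the next lemma is classical \cite{Lin65,GKRS}.

\begin{lemma}[Two analytic maps]\label{lem:two}
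Let $\rho$ be an absolutely continuous probability measure on $\R^k$, and let $h,h'$ be Borel maps from $\R^k$ to Euclidean spaces. Suppose that near some point of the support of $\rho$, each of them is real-analytic of constant rank less than $k$. Then there is a nonzero $f\in L^\infty(\rho)$ with
\[
\int f\,\varphi(h)\,d\rho=\int f\,\psi(h')\,d\rho=0\qquad\text{for all bounded Borel }\varphi,\psi .
\]
\end{lemma}

\begin{proof}
By the constant rank theorem, a neighbourhood of that point has two analytic coordinate systems $(u,t)$ and $(u',t')$, with values in $\R^{k-1}\times\R$, such that $h$ is a function of $u$ and $h'$ is a function of $u'$. We may replace $\rho$ by its normalized restriction to this neighbourhood.

\step{Step 1 (An alternating path).}
Fix an odd $n>k$. On an auxiliary space, draw $X_0$ from $\rho$. For $i=1,\dots,n$, draw $X_i$ from $\rho(\cdot\mid u=u(X_{i-1}))$ if $i$ is odd, and from $\rho(\cdot\mid u'=u'(X_{i-1}))$ if $i$ is even. Every $X_i$ has law $\rho$. Let $T_i$ be the resampled coordinate, $t(X_i)$ or $t'(X_i)$. It has a conditional density given the past. Hence the $X_i$ are a.s.\ distinct, and $Z:=(X_0,T_1,\dots,T_n)$ has a density on $\R^{k+n}$.

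\step{Step 2 (The endpoints do not determine the path).}
We have $(X_0,X_n)=e(Z)$ for an analytic map $e$ from an open subset of $\R^{k+n}$ to $\R^{2k}$. Outside a Lebesgue null set, $e$ has locally constant rank, and this rank is at most $2k<k+n$. So almost all of the domain is covered by countably many charts in which $e$ does not depend on the last coordinate. For any Borel map $\zeta$, the set $\{z:z=\zeta(e(z))\}$ meets each line in that coordinate direction at most once. Therefore
\begin{equation}\label{eq:path}
Z\ne\zeta(X_0,X_n)\quad\text{a.s., for every Borel map }\zeta .
\end{equation}

\step{Step 3 (Construction of $f$).}
For a bounded Borel function $\chi$, put $\sigma(\chi):=\sum_{i=0}^n(-1)^i\chi(X_i)$. Consecutive terms cancel, so
\begin{equation}\label{eq:cancel}
\sigma(\varphi\circ h)=0,\qquad \sigma(\psi\circ h')=\psi(h'(X_0))-\psi(h'(X_n)).
\end{equation}
The values of $\sigma$ on indicators of rational boxes determine the set $\{X_0,\dots,X_n\}$, and hence determine $Z$ up to finitely many choices. By \eqref{eq:path}, they cannot all be a.s.\ functions of $(X_0,X_n)$. So for some such indicator $\chi_0$, the bounded variable
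\[
\xi:=\sigma(\chi_0)-\E[\sigma(\chi_0)\mid X_0,X_n]
\]
is not a.s.\ zero. Define $f(x):=\sum_{i=0}^n(-1)^i\,\E[\xi\mid X_i=x]$. Then $f$ is bounded and $\int f\chi\,d\rho=\E[\xi\,\sigma(\chi)]$. By \eqref{eq:cancel}, this vanishes for $\chi=\varphi\circ h$ and for $\chi=\psi\circ h'$. For $\chi=\chi_0$ it equals $\E[\xi^2]>0$.
\end{proof}

\begin{theorem}[One extra dimension suffices]\label{thm:dimension}
Let $Y$ be given by \eqref{eq:system} with $g$ locally Lipschitz. Suppose that $b=\beta(X)$, where $X$ has a density on $\R^k$ and $\beta$ is real-analytic on an open set that contains $X$ a.s. If $k>d$, then the exchange condition holds. In particular, $\D(Y)=\Core(Y)$.
\end{theorem}

\begin{proof}
Let $B\subseteq\Omega_{J,K}$ be non-null, and let $\rho$ be the law of $X$ given $B$. It is absolutely continuous. An analytic map has locally constant rank outside a null set. So there is a point in the support of $\rho$ with a neighbourhood on which $\beta_J$ and $\beta_K$ both have constant rank.

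Both ranks are at most $d$. Otherwise, $d+1$ components of $\beta_J$, say, would form a submersion on a smaller neighbourhood. They would map the restriction of $\rho$ to a nonzero absolutely continuous measure on $\R^{d+1}$. But $b_J\in g_J(\R^d)$ on $B$, and a locally Lipschitz image of $\R^d$ in $\R^{d+1}$ is Lebesgue null.

Since $d<k$, Lemma~\ref{lem:two} applies to $\beta_J$ and $\beta_K$ and gives a function $f$. The variable $\1_Bf(X)$ is a $(J,K)$-exchange on $B$. Theorem~\ref{thm:exchange} completes the proof.
\end{proof}

The regularity assumptions hold for every $g$ with convex components and every semialgebraic $\beta$. The next two examples show that neither $k>d$ nor the form \eqref{eq:system} can be dropped.

\begin{example}[Failure for $k=d$]\label{ex:box}
Let $X$ be uniform on $(0,1)^d$ and generate $\mathcal A$. Put
\[
Y:=[-X_1,X_1]\times[0,X_2]\times\dots\times[0,X_d].
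\]
Let $\mu\in\Core(Y)$ be the law of $(\pm X_1,X_2,\dots,X_d)$ with an independent fair sign. If $y\in\Sel(Y\mid\mu)$, then $|y_i|\le X_i$ and the two sides have equal means, so $|y_i|=X_i$ for all $i$. The sign of $y_1$ is then both a function of $X$ and a fair sign independent of $X$. This is impossible.
\end{example}

\begin{example}[Failure for random normals]\label{ex:nikodym}
Let $X=(Z_1,\Theta_1,Z_2,\Theta_2)$ be uniform on $(0,1)^4$ and generate $\mathcal A$. Consider the segment
\[
Y:=\{(t,\,Z_1+t\Theta_1,\,Z_2+t\Theta_2):0\le t\le1\}\subseteq\R^3 .
\]
It is cut out by linear inequalities whose coefficients are affine in $X$, and $k=4>3=d$. We show that $\D(Y)$ is not convex.

We use Cs\"ornyei's form of Davies' theorem \cite{Csornyei}. For each closed disc $A\subseteq\R^2$ it gives a Borel set of lines that contains, through each point of $A$, lines in a residual set of directions, and whose union is Lebesgue null outside $A$. Apply it to all rational discs and remove the resulting null sets. This leaves a Borel set $\mathcal N\subseteq\R^2$ of full measure.

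Call $t\in(0,1)$ \emph{good} for $(z,\theta)\in\mathcal N$ if the line $\{(z',\theta'):z'+t\theta'=z+t\theta\}$ belongs to the family of every rational disc that contains $(z,\theta)$. This is a Borel condition, and it holds for a residual set of $t$. Since rational discs separate points, such a line meets $\mathcal N$ only at $(z,\theta)$.

Two residual sets have a residual intersection. So on a Borel set $\mathcal X\subseteq\mathcal N^2$ that contains $X$ a.s., we can choose Borel functions $t_1<t_2$ that are good for both $(Z_1,\Theta_1)$ and $(Z_2,\Theta_2)$. Let $a_i(X)$ be the point of $Y$ with first coordinate $t_i(X)$. For $x\in\mathcal X$, the point $a_i(x)$ lies on the segment of no other parameter in $\mathcal X$. In particular, $a_1$ and $a_2$ are injective and have disjoint Borel ranges.

Suppose that a selection $y$ has law $\frac12\law(a_1(X))+\frac12\law(a_2(X))$. Then $y=a_I(X')$, where $X'\in\mathcal X$ and $I$ is uniform on $\{1,2\}$ and independent of $X'$. Since $y\in Y$, we have $X'=X$ a.s. Thus $I$ is independent of $X$, although $X$ generates $\mathcal A$. This is a contradiction.
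\end{example}

\begin{remark}[What the results give]
Under Corollary~\ref{cor:curves}(i), the exchange condition, or the assumptions of Corollary~\ref{cor:polytope}, randomization changes no bound that depends only on the law of the selection. For any class $\mathcal R$ of laws and any functional $\vartheta$ on it,
\[
\{\vartheta(\law(y)):y\in\Sel(Y),\ \law(y)\in\mathcal R\}=\{\vartheta(\mu):\mu\in\Core(Y)\cap\mathcal R\}.
\]
No closure is taken, $\vartheta$ need not be continuous, and $\mathcal R$ may encode infinitely many restrictions. For $d\ge2$ we do not give a test for an individual law when the exchange condition fails, and we do not treat arbitrary random convex bodies.
\end{remark}

\end{document}
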